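# A row-and-column proof of the approximation bound for minimum weight vertex cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Gonzalez's theorem: in a graph with non-negative vertex weights, the saturated vertices of any maximal generalized matching form a vertex cover of at most twice the minimum weight, and such a cover can be found in linear time. The bound is read off a symmetric matrix, all of whose nonzero entries lie in the rows and columns of an optimal cover. The argument has no cases, no induction, and no conversion between sums over vertices and sums over edges. The algorithm and the bound are known. Our contribution is the shorter derivation.

*Keywords:* Approximation algorithms; Analysis of algorithms; Vertex cover

## 1. Introduction

We give a three-sentence proof of the approximation bound for the standard linear time algorithm for minimum weight vertex cover. We prove the theorem as stated by Gonzalez [5], for all non-negative real weights and every maximal generalized matching, without relying on any earlier result.

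A set of vertices is a *vertex cover* if it meets every edge. Gavril (see [2]) observed that the endpoints of a maximal matching form a cover of at most twice the minimum size. When the vertices have weights, one seeks a cover of minimum total weight. Hochbaum [6] obtained the factor two for this problem by linear programming, and Bar-Yehuda and Even [2] obtained it in linear time.

Several elementary analyses are known. Gonzalez [5] classifies the vertices by whether they are saturated and whether they belong to an optimal cover, and bounds the two saturated classes separately. The *local ratio* proofs [1,3] and the potential function proof of [10] follow the algorithm step by step.

The shortest proof we know of, and the closest to ours, is the *pricing* proof [7, Lemmas 1 and 2; 8, Section 11.4]. It puts weights on the edges and counts twice in each of two lemmas. One lemma bounds the total edge weight by the weight of any cover. The other bounds the weight of the output by twice the total edge weight.

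We write the edge weights in a symmetric matrix, and replace the two double counts by one observation about where its nonzero entries lie. Covering a matrix by rows and columns is the idea behind the easy half of the theorems of Kőnig [9] and Egerváry [4]. Giving each vertex both a row and a column amounts to the bipartite doubling used by Nemhauser and Trotter [11]. We have not seen the algorithm analyzed in this form, but the argument may be folklore.

## 2. Approximation bound for minimum weight vertex cover

Let $G=(V,E,W)$ be a simple undirected graph with $n$ vertices, $m$ edges and non-negative real vertex weights $W$. Write $W(X)$ for the total weight of a set $X\subseteq V$. As usual, an arithmetic operation or comparison on weights takes constant time.

A *generalized matching* assigns non-negative weights to the edges so that the edges at each vertex $v$ weigh at most $W(v)$ in total. If they weigh exactly $W(v)$, then $v$ is *saturated*. The generalized matching is *maximal* if no edge weight can be increased without violating one of these limits. The weight of an edge can be increased exactly when neither endpoint is saturated. Hence a generalized matching is maximal if and only if its saturated vertices form a cover.

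Algorithm GMM of [5] finds a maximal generalized matching and returns the set $S$ of its saturated vertices. One pass over the edges suffices [2,5].

> **procedure** GMM
>
> 1. Set $r(v):=W(v)$ for each vertex $v$.
> 2. For each edge $uv$ in turn, give it the weight $d:=\min\{r(u),r(v)\}$, and subtract $d$ from both $r(u)$ and $r(v)$.
> 3. Return $S:=\{v: r(v)=0\}$.

Throughout, $r(v)$ is $W(v)$ minus the weight assigned so far to the edges at $v$, and it is never negative. So the procedure builds a generalized matching whose saturated set is $S$. Once an edge is processed, one of its endpoints has $r=0$ from then on. Thus $S$ is a cover and the generalized matching is maximal. The time taken is $O(n+m)$.

Now take any maximal generalized matching, however obtained, with saturated set $S$. Write it as a $V\times V$ matrix whose $(u,v)$ entry is the weight of the edge $uv$, or zero if there is no such edge. The matrix is non-negative and symmetric, and it is used only in the analysis. Let $C$ be any vertex cover (see Fig. 1).

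$$
\begin{array}{c|cc}
 & C & V\setminus C\\ \hline
C & * & *\\
V\setminus C & * & 0
\end{array}
$$

*Fig. 1. No edge has both endpoints outside the cover $C$.*

The rows of $S$ add up to $W(S)$, because these vertices are saturated. Every nonzero entry lies in a row or a column of $C$, because $C$ is a cover. Row $v$ and column $v$ each add up to at most $W(v)$, so

$$
W(S)\;\le\;\text{sum of all entries}\;\le\;\text{rows of }C+\text{columns of }C\;\le\;2W(C). \tag{1}
$$

**Theorem 1** (Gonzalez [5]). *Let $G$ have non-negative real vertex weights, and let $f^*$ be the minimum weight of a vertex cover. For every maximal generalized matching, the saturated vertices form a cover of weight $\hat f\le 2f^*$. Algorithm GMM finds such a cover in $O(n+m)$ time.*

**Proof.** The cover property and the running time were shown above. For the bound, take $C$ in (1) to be a cover of minimum weight. □

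A single edge whose endpoints have weight one shows that equality can hold. Gonzalez remarks that deleting redundant vertices makes the inequality strict. This also follows from (1), provided that $f^*>0$ and only vertices of positive weight are deleted.

Scan the positive weight vertices of $S$ once, deleting a vertex if all its neighbors are currently in the cover. This takes linear time and leaves a cover. If a vertex is deleted, the weight falls below $W(S)\le 2f^*$. Suppose none is deleted, and let $C$ be an optimal cover. If $C$ contains an unsaturated vertex, the last inequality in (1) is strict. Otherwise $C\subseteq S$. Each vertex of $S\setminus C$ then has all its neighbors in $S$, so it survived only because its weight is zero. Hence $W(S)=f^*<2f^*$.

The remark in [5] allows any maximal deletion, and in that form it can fail when some weights are zero. On a path with weights $0,1,1,0$, all four vertices are saturated. Deleting the two ends leaves a minimal cover of weight $2$, while $f^*=1$. This does not affect Theorem 1.

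## 3. Discussion

We have derived the factor two from the single chain (1). Its three inequalities use, in order, the definitions of saturation, of a cover, and of a generalized matching. It needs neither the partition of the vertices in [5] nor the step-by-step accounting in [1,3,10].

The pricing proof, with edge weights $y_e$, uses the identity

$$
\sum_{v\in X}\sum_{e\ni v}y_e=\sum_{e\in E}|e\cap X|\,y_e
$$

for $X=S$ and again for $X=C$. It then estimates the multiplicities $|e\cap S|$ from above and $|e\cap C|$ from below. In (1) these steps are replaced by the symmetry of the matrix and the zero block in Fig. 1. The factor two appears because each vertex of $C$ has one row and one column.

This is the sense in which our proof is simpler. The gain over the pricing proof is small, since that proof is already only a few lines long. The entries of the matrix add up to twice the total edge weight, so both proofs rest on the same lower bound for $f^*$. We claim a more direct derivation of that bound's consequence, and no new lower bound technique.
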